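# Optimal error for continual private synthetic data with finite-state queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a longitudinal study, the same $n$ individuals report in each of $T$ waves. A continual synthesizer must extend a fixed population of synthetic records after every wave, under differential privacy and without revising earlier releases. Nearly optimal error is known for fixed-window queries and for cumulative queries, through algorithms tailored to each. We treat every statistic that can be computed from a record with $W$ states of memory. Direct tracking of such a statistic accumulates error in every wave and gives a bound of order $T^{3/2}$. We show that this accumulation can be avoided. Any state-count estimates with error $\sigma$ can be converted online into $n$ persistent synthetic records with error $C\sigma$, where $C$ depends only on $W$. For finite automata, $C=O(W^6)$ and the conversion takes polynomial time. For update rules that vary over time, $C=2^{O(W^2)}$. Thus, for fixed $W$, continual synthesis has the same optimal error as releasing counts, up to a constant factor. This error is $\tilde O(\sqrt T)$, and for each finite automaton we determine it up to logarithmic factors. We also show that no constant factor is possible if the update rules are not announced in advance.

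**Keywords:** differential privacy, synthetic data, continual release, finite automata, submodular functions

## 1. Introduction

We consider the continual release of private synthetic longitudinal data. A curator follows $n$ individuals for $T$ waves and receives one report from each of them in every wave. The curator also maintains $n$ synthetic individuals and publishes one new report for each of them after every wave. Published reports cannot be changed. The objective is for the synthetic histories to have nearly the same statistics as the real ones at all times, while protecting each real individual's entire history.

This model was introduced by Bun et al. (2024), motivated by panel surveys in the medical and social sciences. They gave nearly optimal algorithms for two families of queries: the pattern of the last $k$ reports, and the number of ones reported so far.

Many longitudinal questions belong to neither family. An analyst may ask how many people have ever been unemployed for three consecutive months, how many relapsed after a treatment that followed a diagnosis, or how many were in poverty in every January so far. Each answer depends on the order of events arbitrarily far in the past. Each can nevertheless be computed by reading a record once with a few states of memory. Counts of such states can be released privately with error $\tilde O(\sqrt T)$. Existing results leave open whether persistent synthetic records can be equally accurate.

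The obstacle is irreversibility. Noise sends some synthetic individuals to the wrong states in each wave, and they may have no way back. Moving the population as close as possible to the latest estimate loses up to $2\sigma$ per wave when the estimates have error $\sigma$. The resulting bound is $\tilde O(T^{3/2})$. Padding every state with spare individuals does not solve the problem either. A state that can be visited only once, such as "first month of unemployment," needs new padding in every wave.

We show that irreversibility costs only a factor depending on the number of states $W$. Our algorithm converts estimates with error $\sigma$ into exactly $n$ synthetic records. Its error is at most $16W^6\sigma$ for any finite automaton, and $2^{O(W^2)}\sigma$ for any time-varying rule, that is, any read-once branching program of width $W$. Neither factor depends on $T$, on $n$, or on the alphabet of reports. The algorithm sees only the estimates, so it inherits their privacy guarantee. Since synthetic records also provide estimates, the conversion is optimal up to this factor for every individual rule.

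The intuition is as follows. For every *set* of states, we maintain a lower bound on the number of synthetic individuals in that set. The bound is a confidence bound on the real count minus some slack. The bounds can be met simultaneously if the slack is strictly submodular. They remain attainable in the next wave if the slack of a set is at least that of its set of predecessors. It is easy to meet both requirements with slack that grows over time. Our main technical contribution is to meet them with slack that stays bounded.

Section 2 reviews related work, Section 3 defines the model, and Section 4 collects standard tools. Section 5 states the conditions on the slack and shows that they can always be met. Section 6 gives the algorithm and the main theorem. Section 7 classifies finite automata by their optimal error and shows that advance knowledge of the rule is needed. Section 8 concludes, and the Appendix contains the remaining proofs.

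## 2. Literature Review

We first discuss private synthetic data and then the techniques related to our proof.

### 2.1 Private synthetic data

*One-time release.* When all data are available at once, noisy answers can be replaced by the closest dataset, which at most doubles the error. Barak et al. (2007) use a fitting step of this kind for contingency tables. Blum et al. (2008) and Hardt and Rothblum (2010) treat general query classes. Ghazi et al. (2026) study the fixed-parameter tractability of the problem. The fitting step is unavailable in our setting, because the closest dataset after wave $t+1$ need not extend the one published after wave $t$.

*Streaming release.* Dwork et al. (2010) and Chan et al. (2011) release running counts with polylogarithmic error. He et al. (2024) and Kumar et al. (2024) generate synthetic datasets for streams of records. These works do not require the extension of persistent individual histories.

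*Longitudinal release.* The closest work is Bun et al. (2024). They handle fixed windows by padding each window pattern, and cumulative queries by making noisy counters monotone. A recent preprint (arXiv:2612.48806) removes the increase in population size caused by padding and treats categorical reports. We know of no earlier guarantee for general finite automata or for time-varying rules. The specialized algorithms remain preferable for long windows and unbounded counts, where $W$ is large.

### 2.2 Related techniques

Our running minimum of confidence bounds extends the monotone counters of Chan et al. (2011) and Bun et al. (2024) to arbitrary sets of states. The feasibility step uses the sandwich theorem of Frank (1982). Counting incomparable sets is a standard device in uncrossing arguments (Schrijver 2003). Our recursive division of time has depth independent of $T$, in the spirit of the factorization forests of Simon (1990), although we do not use his theorem. The baseline in Proposition 2(a) is a tracking argument in which errors add across periods, as in the analysis of populations of Markov arms by Zhang and Frazier (2022).

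## 3. System Model

This section defines the queries, the algorithms and their error.

**Summaries.** Reports belong to a finite alphabet $\Sigma$. A *summary* consists of a set $V$ of $W$ states, a start state, and update rules
$$\tau_t:V\times\Sigma\to V,\qquad t=1,\dots,T.$$
It is *stationary* if $\tau_t$ does not depend on $t$. A stationary summary is a deterministic finite automaton. The summary is public and, except in Section 7.2, known before the first wave.

Every individual is in the start state at wave $0$. If individual $i$ reports $a_{i,t}$, its state becomes $s_{i,t}=\tau_t(s_{i,t-1},a_{i,t})$. Let $z_t(v)$ be the number of real individuals in state $v$ at wave $t$. For $w\in\mathbb R^V$ and $A\subseteq V$, write
$$w(A)=\sum_{v\in A}w(v),\qquad \|w\|=\max_{A\subseteq V}|w(A)|.$$
Several summaries can be preserved together by taking their product.

**Algorithms.** An *estimator* outputs $y_t\in\mathbb R^V$ after seeing waves $1,\dots,t$. Its error is $\max_t\|y_t-z_t\|$.

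A *synthesizer* instead outputs one new letter for each of $n$ synthetic individuals. Applying the summary to the synthetic records gives state counts $x_t$. Its error is $\max_t\|x_t-z_t\|$.

**Privacy.** Two datasets are neighbors if they differ in one individual's entire record. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (Dwork et al. 2006) if
$$\mathbb P[\mathcal M(D)\in E]\le e^{\varepsilon}\,\mathbb P[\mathcal M(D')\in E]+\delta$$
for all neighbors $D,D'$ and all sets $E$ of output sequences.

Fix the summary and $n,T,\varepsilon,\delta$. Let $\mathrm{Err}_{\rm est}$ be the infimum of those $\alpha$ for which some private estimator has error at most $\alpha$ with probability at least $0.9$ on every dataset. Define $\mathrm{Err}_{\rm syn}$ in the same way for synthesizers. Taking $y_t=x_t$ shows that $\mathrm{Err}_{\rm est}\le \mathrm{Err}_{\rm syn}$.

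## 4. Background: Preliminary Results and Notation

The facts in this section are standard.

**Predecessors.** The successors of $v$ at wave $t$ form the nonempty set $N_t(v)=\{\tau_t(v,a):a\in\Sigma\}$. Define
$$\mathrm{Pre}_tA=\{v\in V:N_t(v)\cap A\neq\emptyset\}.$$
This map preserves inclusion and fixes $\emptyset$ and $V$. Everyone in $A$ at wave $t$ was in $\mathrm{Pre}_tA$ one wave earlier, so
$$z_t(A)\le z_{t-1}(\mathrm{Pre}_tA).\tag{1}$$

**Submodularity.** Two sets are *comparable* if one contains the other. For a set function $f$, let
$$\partial f(A,B)=f(A)+f(B)-f(A\cap B)-f(A\cup B).$$
This is zero when $A$ and $B$ are comparable. The function $f$ is *submodular* if $\partial f\ge0$ and *supermodular* if $\partial f\le 0$. For each $R\subseteq V$, the function
$$H_R(A)=\mathbf 1[A\cap R\ne\emptyset]$$
is nondecreasing and submodular.

We use the following theorem of Frank (1982). *Let $p,r:2^V\to\mathbb Z$ be supermodular and submodular, respectively, with $p\le r$ and $p(\emptyset)=r(\emptyset)=0$. Then some $x\in\mathbb Z^V$ satisfies $p(A)\le x(A)\le r(A)$ for all $A$.* Given evaluation oracles, such an $x$ can be found in polynomial time by polymatroid intersection (Schrijver 2003, Chapters 46 and 47). Combining this with Hall's theorem gives the following lemma.

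**Lemma 1.** *Suppose $n$ synthetic individuals have state counts $x_{t-1}$. Let $p:2^V\to\mathbb Z$ be supermodular, with $p(\emptyset)=0$, $p(V)=n$, and $p(A)\le x_{t-1}(\mathrm{Pre}_tA)$ for all $A$. Then their next letters can be chosen so that $x_t(A)\ge p(A)$ for all $A$. Given an oracle for $p$, this takes polynomial time.*

## 5. Slack Conditions

This section defines the slack used by our algorithm and bounds its size. The slack depends on the summary and not on the data.

**Definition 1.** A *slack schedule of height $\Gamma$* on an interval $I$ of waves is a family of functions $\phi_t:2^V\to\{0,1,\dots,\Gamma\}$, $t\in I$, such that:

- **(S1)** $\partial\phi_t(A,B)\ge1$ for all $t\in I$ and all incomparable $A,B$;
- **(S2)** $\phi_{t-1}(\mathrm{Pre}_tA)\le\phi_t(A)$ for all $A$, whenever $t-1,t\in I$.

Suppose first that every state is its own successor. Then $\mathrm{Pre}_tA\supseteq A$, and $\phi_t(A)=W^2-|A|^2$ is a slack schedule. To extend this example, we replace states in which one can wait by disjoint paths that one can follow.

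A *path* on $I$ is a sequence $(v_t)_{t\in I}$ with $v_t\in N_t(v_{t-1})$ whenever $t-1,t\in I$. A system of $h$ *lanes* on $I$ consists of paths $\ell^1,\dots,\ell^h$ that occupy distinct states at each wave. The states on no lane at wave $t$ are *free* and form the set $F_t$. The *label* of a set $A$ is
$$\lambda_t(A)=\{i\in[h]:\ell^i_t\in A\}.$$
Labels respect unions and intersections, and $\lambda_{t-1}(\mathrm{Pre}_tA)\supseteq\lambda_t(A)$.

If individuals were forbidden to leave a lane, the predecessor map would be
$$\mathrm{Pre}'_tA=\{\ell^i_{t-1}:i\in\lambda_t(A)\}\cup(F_{t-1}\cap\mathrm{Pre}_tA).$$
This map preserves inclusion and labels. Moreover, $\mathrm{Pre}_tA=\mathrm{Pre}'_tA$ exactly when $\lambda_{t-1}(\mathrm{Pre}_tA)=\lambda_t(A)$.

**Definition 2.** Given a system of lanes, a *partial schedule* is defined like a slack schedule, with two relaxations. Condition (S1) is required only when $\lambda_t(A)$ and $\lambda_t(B)$ are comparable. Condition (S2) is required only when $\mathrm{Pre}_tA=\mathrm{Pre}'_tA$.

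A quadratic function of the label covers the omitted cases.

**Lemma 2.** *If $\psi$ is a partial schedule of height $K$ for $h$ lanes, then*
$$\phi_t(A)=\psi_t(A)+(K+1)\big(h^2-|\lambda_t(A)|^2\big)$$
*is a slack schedule of height $(K+1)(h^2+1)-1$.*

For a stationary summary, we run lanes around a maximal family of disjoint cycles. Every path then meets a lane within $W$ waves, which leads to a polynomial bound.

**Lemma 3.** *Every stationary summary has a slack schedule on $\{0,\dots,T\}$ of height at most $4W^6$. It does not depend on $t$ or $T$ and can be evaluated in polynomial time.*

For a general summary, a path may avoid the lanes for a long time. We then use that path as an additional lane for as long as it lasts, and recurse. The recursion has depth at most $W$.

**Lemma 4.** *Every summary has a slack schedule on $\{0,\dots,T\}$ of height at most $2^{W^2/2}(5W^2)^{W+1}$. It can be computed in time polynomial in $T$, $|\Sigma|$ and $2^W$.*

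## 6. The Synthesis Algorithm

This section defines the algorithm and proves that its error does not accumulate.

The algorithm takes a slack schedule on $\{0,\dots,T\}$. We first reset $\phi_t(\emptyset)=\phi_t(V)=0$ for all $t$. This preserves (S1), because neither $\emptyset$ nor $V$ belongs to an incomparable pair. It preserves (S2), because $\mathrm{Pre}_t$ fixes both sets.

> **Algorithm 1.**
> **Input:** a slack schedule $\phi$, an error bound $\sigma$, and estimates $y_1,y_2,\dots$ arriving online.
>
> Set $\kappa=2\lfloor2\sigma\rfloor$ and $u_0(A)=z_0(A)$. The vector $z_0$ is public.
>
> For $t=1,\dots,T$:
> 1. Define $u_t(A)=\min\{\lfloor y_t(A)+\sigma\rfloor,\ u_{t-1}(\mathrm{Pre}_tA)\}$.
> 2. Define $p_t(A)=u_t(A)-\kappa\,\phi_t(A)$.
> 3. Use Lemma 1 to choose letters with $x_t(A)\ge p_t(A)$ for all $A$, and publish them. If that routine fails or exceeds its time bound, publish arbitrary letters.

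The function $u_t$ need not be tabulated, since unrolling Step 1 evaluates it with $t$ predecessor computations. The running time is therefore polynomial in $n,T,|\Sigma|,W$ for stationary summaries, and in $n,T,|\Sigma|,2^W$ in general.

We can now prove the main result.

**Theorem 1.** *Suppose $\|y_t-z_t\|\le\sigma$ for all $t$. With a slack schedule of height $\Gamma$, Algorithm 1 satisfies $\|x_t-z_t\|\le4\Gamma\sigma$ for all $t$. In particular, the error is at most $16W^6\sigma$ for every stationary summary, and at most $2^{O(W^2)}\sigma$ for every summary.*

*Proof of Theorem 1.* We first show that
$$z_t(A)\le u_t(A)\le z_t(A)+\lfloor2\sigma\rfloor.\tag{2}$$
Since $z_t(A)$ is an integer, $\lfloor y_t(A)+\sigma\rfloor$ lies between these two bounds. By induction and (1), the other term in Step 1 is at least $z_{t-1}(\mathrm{Pre}_tA)\ge z_t(A)$. This proves (2).

Step 1 also gives $u_t(\emptyset)\le u_0(\emptyset)=0$ and $u_t(V)\le u_0(V)=n$. Together with (2), this yields $p_t(\emptyset)=0$ and $p_t(V)=n$.

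Next, $p_t$ is supermodular. Since $\partial z_t=0$, inequality (2) gives $\partial u_t\le\kappa$. For incomparable $A,B$, condition (S1) then gives
$$\partial p_t(A,B)=\partial u_t(A,B)-\kappa\,\partial\phi_t(A,B)\le0.$$

We now show by induction that Step 3 succeeds. With $p_0=u_0-\kappa\phi_0$, we have $x_0(A)=z_0(A)\ge p_0(A)$. For $t\ge1$, Step 1, condition (S2) and the induction hypothesis give
$$p_t(A)\le u_{t-1}(\mathrm{Pre}_tA)-\kappa\,\phi_{t-1}(\mathrm{Pre}_tA)=p_{t-1}(\mathrm{Pre}_tA)\le x_{t-1}(\mathrm{Pre}_tA).$$
All hypotheses of Lemma 1 hold, so $x_t(A)\ge p_t(A)$ for every $A$.

Finally, (2) gives $x_t(A)\ge z_t(A)-\kappa\Gamma$. Both populations have size $n$, so the same inequality for $V\setminus A$ gives $x_t(A)\le z_t(A)+\kappa\Gamma$. We have $\kappa\le4\sigma$, and Lemmas 3 and 4 bound $\Gamma$. $\square$

Theorem 1 is deterministic and makes no assumption on how the estimates are produced. Algorithm 1 only post-processes them, which gives the following consequence.

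**Corollary 1.** *Let $\Gamma$ be the height given by Lemma 3 or Lemma 4. For every $n,T,\varepsilon,\delta$,*
$$\mathrm{Err}_{\rm est}\le\mathrm{Err}_{\rm syn}\le4\Gamma\cdot\mathrm{Err}_{\rm est}.$$
*For $0<\varepsilon\le1$ and $0<\delta\le1/2$,*
$$\mathrm{Err}_{\rm syn}=O\!\left(\frac{\Gamma}{\varepsilon}\sqrt{WT\,(W+\log T)\log(1/\delta)}\right).$$

## 7. Optimal Rates and Limits

This section studies two settings. In the first, Theorem 1 determines the optimal error of every finite automaton up to logarithmic factors. In the second, the update rules are not known in advance and the conclusion of the theorem fails.

### 7.1 A dichotomy for finite automata

**Problem definition.** Fix a stationary summary whose states are all reachable from the start state. Its state graph has an edge from each state to each of its successors. Call the summary *branching* if some state has two distinct successors in its own strongly connected component.

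For example, the three-state automaton for "has reported two consecutive ones" is branching. The three-state automaton for "has reported a one and later a zero" is not.

**Analysis.** This property decides the optimal error.

**Proposition 1.** *Let $\varepsilon=1$, $0<\delta\le1/T$ and $n\ge\sqrt T$. If the summary is branching, then $\mathrm{Err}_{\rm syn}=\tilde\Theta(\sqrt T)$. Otherwise, $\mathrm{Err}_{\rm syn}=O(\log^3T)$. Constants depend only on $W$, and $\tilde\Theta$ hides factors polylogarithmic in $T$ and $1/\delta$.*

### 7.2 Rules that are not announced

**Problem definition.** Suppose the algorithm learns $\tau_t$ only at wave $t$. Consider the following *junction summary*, with alphabet $\{0,1\}$ and states Home, Transit, Left and Right.

Individuals start at Home. They stay there when they report $0$ and move to Transit when they report $1$. Everyone in Transit at wave $t$ moves at wave $t+1$ to Left if $\xi_t=1$, and to Right if $\xi_t=-1$. The sign $\xi_t$ is part of the rule $\tau_{t+1}$. Left and Right are absorbing.

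**Analysis.** Without advance knowledge, the overhead is at most linear in $T$, and it can be polynomially large even with four states.

**Proposition 2.** *Suppose the rules are not announced.*

*(a) For any summary, estimates with error $\sigma$ can be converted online into synthetic records with error at most $2T\sigma$.*

*(b) The junction summary has a $(1,0)$-private estimator with error $O(\log^3T)$ with probability at least $0.9$. However, let $n\ge T$, and suppose a synthesizer is $(1,0.1)$-private and has error at most $\alpha$ with probability at least $0.9$, for every dataset and every sign sequence. Then $\alpha\ge\sqrt{T-1}/9$.*

## 8. Conclusion and Future Work

For any announced summary with a bounded number of states, persistent synthetic records are as accurate as private counts, up to a constant factor. This gives error $\tilde O(\sqrt T)$ for all such summaries and determines the optimal error of each finite automaton up to logarithmic factors.

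We do not claim that the dependence on $W$ is optimal. In particular, we do not know whether a polynomial factor is possible for time-varying rules. It would also be useful to combine a finite automaton with an unbounded counter without paying for every value of the counter.

## 9. Appendix

### 9.1 Proof of Lemma 1

The function
$$r(A)=x_{t-1}(\mathrm{Pre}_tA)=\sum_{v\in V}x_{t-1}(v)\,H_{N_t(v)}(A)$$
is integer-valued and submodular, with $r(\emptyset)=0$ and $r\le r(V)=n$. Frank's theorem gives $x\in\mathbb Z^V$ with $p(A)\le x(A)\le r(A)$ for all $A$. Thus $x(V)=n$, and $x(v)=n-x(V\setminus\{v\})\ge0$ for each $v$.

Create $x(v)$ slots at each state $v$. Join each synthetic individual to all slots at its successors. A collection of slots whose states form the set $A$ has size at most $x(A)$ and has $r(A)\ge x(A)$ neighbors. By Hall's theorem there is a perfect matching, and it can be found in polynomial time. Give each individual a letter that leads to its slot. $\square$

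### 9.2 Proof of Lemma 2

The values of $\phi_t$ lie between $0$ and $K+(K+1)h^2$, which is the stated height. Let $q_t(A)=h^2-|\lambda_t(A)|^2$.

*Verification of (S1).* Expanding the squares gives
$$\partial q_t(A,B)=2\,|\lambda_t(A)\setminus\lambda_t(B)|\cdot|\lambda_t(B)\setminus\lambda_t(A)|.$$
Let $A,B$ be incomparable. If their labels are comparable, then $\partial\phi_t=\partial\psi_t\ge1$. Otherwise $\partial q_t\ge2$, so $\partial\phi_t\ge-2K+2(K+1)\ge1$.

*Verification of (S2).* If $\mathrm{Pre}_tA=\mathrm{Pre}'_tA$, the label is unchanged and (S2) for $\psi$ applies. Otherwise the label strictly grows, so $q_{t-1}(\mathrm{Pre}_tA)\le q_t(A)-1$. The second term of $\phi$ then falls by at least $K+1$, while the first rises by at most $K$. $\square$

### 9.3 Proof of Lemma 3

We omit time subscripts. Choose an inclusion-maximal family of vertex-disjoint directed cycles in the state graph, counting loops as cycles. Let $L$ be the set of their states, and let the permutation $\pi:L\to L$ advance each state along its cycle. The lanes are the paths $(\pi^t(v))_t$ for $v\in L$.

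Let $N'(v)=\{\pi(v)\}$ for $v\in L$, and $N'(v)=N(v)$ otherwise. Then $\mathrm{Pre}'$ is the predecessor map of $N'$. By maximality, $V\setminus L$ contains no cycle. Hence every $N'$-walk is in $L$ after $W$ steps.

*Construction.* For $R\subseteq V$, let $R^j$ be the set of endpoints of $j$-step $N'$-walks starting in $R$. Define
$$\Lambda(R)=\pi^{-W}(R^W)\subseteq L.$$
These are the current positions of the lanes that walks from $R$ eventually join. We have
$$\Lambda(R)=\bigcup_{v\in R}\Lambda(\{v\}),\qquad \Lambda(R^1)=\pi(\Lambda(R)),\qquad \Lambda(R)=R\ \text{ if }R\subseteq L.$$
Set $f_R=H_R-H_{\Lambda(R)}$. Since $H_R(\mathrm{Pre}'A)=H_{R^1}(A)$, it follows that
$$f_{R^j}(\mathrm{Pre}'A)=f_{R^{j+1}}(A),\qquad f_{R^W}=0.\tag{3}$$

For each $v\in V$ and $w\in\Lambda(\{v\})$, fix an $N'$-walk $\omega_0,\dots,\omega_W$ from $v$ to $\pi^W(w)$. Set
$$g^j_{v,w}(A)=\mathbf 1[\pi^j(w)\in A,\ \omega_j\notin A].$$
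This function is submodular, because it equals $H_{\{\pi^j(w),\,\omega_j\}}(A)-\mathbf 1[\omega_j\in A]$.

Let $j<W$. If $\pi^j(w)\in\mathrm{Pre}'A$, then $\pi^{j+1}(w)\in A$. If $\omega_j\notin\mathrm{Pre}'A$, then $\omega_{j+1}\notin A$. Therefore
$$g^j_{v,w}(\mathrm{Pre}'A)\le g^{j+1}_{v,w}(A),\qquad g^W_{v,w}=0.\tag{4}$$

Now define
$$\psi^j=\sum_{R\subseteq V:\,|R|=2}f_{R^j}+W\sum_{v\in V}\ \sum_{w\in\Lambda(\{v\})}g^j_{v,w},\qquad\psi=\sum_{j=0}^{W-1}\psi^j.$$
By (3) and (4),
$$\psi^j(\mathrm{Pre}'A)\le\psi^{j+1}(A)\quad(j<W),\qquad\psi^W=0.\tag{5}$$
We show that $\psi$ is a partial schedule.

*Range.* We claim that $\psi^0\ge0$. Suppose $f_R(A)=-1$ for a pair $R$. Then $A$ misses $R$ and contains some $w\in\Lambda(\{v\})$ with $v\in R$. Thus $g^0_{v,w}(A)=1$, and we charge $R$ to $(v,w)$. Each $(v,w)$ is charged by at most $W-1$ pairs and has coefficient $W$. This proves the claim.

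By (5) and induction, every $\psi^j$ is nonnegative. Also $\psi\le W\big(\binom W2+W^3\big)\le2W^4-1$.

*Verification of (S1).* Let $A,B$ be incomparable with comparable labels. Then $A\cap L$ and $B\cap L$ are comparable, so $\partial H_X(A,B)=0$ for every $X\subseteq L$. Thus the terms $-H_{\Lambda(R^j)}$ contribute zero to $\partial\psi(A,B)$. All other terms are submodular.

Choose $a\in A\setminus B$ and $b\in B\setminus A$. The term $H_{\{a,b\}}$ in $\psi^0$ contributes $1+1-0-1=1$.

*Verification of (S2).* By (5),
$$\psi(\mathrm{Pre}'A)\le\sum_{j=1}^{W}\psi^j(A)=\psi(A)-\psi^0(A)\le\psi(A).$$

Lemma 2 now gives a slack schedule of height at most $2W^4(W^2+1)\le4W^6$. It does not depend on $t$, because $|\lambda_t(A)|=|A\cap L|$. It is a sum of polynomially many terms, each of which is found by graph search. $\square$

### 9.4 Proof of Lemma 4

Define $\Gamma_W=W^2$ and
$$\Gamma_h+1=5\cdot2^h(h^2+1)(\Gamma_{h+1}+1),\qquad 0\le h<W.$$
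We prove the following by downward induction on $h$: *every interval that carries $h$ lanes has a slack schedule of height $\Gamma_h$.* The case $h=0$ gives the lemma, since $\Gamma_0\le2^{W^2/2}(5W^2)^{W+1}$.

If $h=W$, sets with comparable labels are comparable. Hence $\psi=0$ is a partial schedule, and Lemma 2 gives height $W^2$.

Now let $h<W$ and $C=\Gamma_{h+1}$. Fix $h$ lanes on an interval $I$.

*Blocks.* A *free path* is a path that uses only free states. Divide $I$ into consecutive blocks from left to right. Each block is the longest interval within $I$ that starts at the first unassigned wave and carries a free path. Blocks are nonempty because $F_t\neq\emptyset$. By maximality,

$$\text{no free path runs from the first wave of a block to the first wave of the next.}\tag{6}$$

Each block carries $h+1$ lanes, so it has a slack schedule of height $C$. Write $\gamma_t$ for the schedule of the block containing $t$. These functions satisfy (S1) at every wave, but may violate (S2) between blocks.

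Call a free state at wave $t$ *old* if it is the endpoint of a free path that starts in an earlier block. Let $O_t$ be the set of old states.

*Reference sets.* For $\mu\subseteq[h]$, define sets $S_t(\mu)$ backward in time. At the last wave of $I$, let $S_t(\mu)=\{\ell^i_t:i\in\mu\}$. Before that, let
$$S_{t-1}(\mu)=\mathrm{Pre}'_tS_t(\mu).$$
The set $S_t(\mu)$ has label $\mu$. We call these sets the *reference sets* at wave $t$.

*Construction.* Define
$$c_t(A)=\#\{\mu: A\text{ and }S_t(\mu)\text{ are incomparable}\},$$
$$d_t(A)=\#\{\mu\supseteq\lambda_t(A):A\cap O_t\not\subseteq S_t(\mu)\}+\#\{\mu\subseteq\lambda_t(A):S_t(\mu)\cap O_t\not\subseteq A\}.$$
Let $e_t(A)=0$ if $A$ is a reference set at wave $t$, and $e_t(A)=\gamma_t(A)$ otherwise. We show that
$$\psi_t=(2C+1)\,c_t+C\,d_t+e_t$$
is a partial schedule. The term $c_t$ supplies strictness at reference sets. The term $d_t$ pays for the change of schedule between blocks.

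*Verification of (S1).* Let $A,B$ be incomparable, with $\lambda_t(B)\subseteq\lambda_t(A)$.

First, $\partial c_t(A,B)\ge0$. To see this, fix a reference set $S$.

- If $A$ and $B$ are both comparable with $S$, then so are $A\cap B$ and $A\cup B$.
- If $A\cap B$ and $A\cup B$ are both incomparable with $S$, then $A\cap B\not\subseteq S$ and $S\not\subseteq A\cup B$. Hence $A$ and $B$ are both incomparable with $S$.

These two facts show that each $S$ contributes a nonnegative amount. If $A$ or $B$ is itself a reference set, that choice of $S$ contributes exactly $1$.

Second, $\partial d_t(A,B)\ge0$. The set $A\cup B$ has the label of $A$, and $A\cap B$ has the label of $B$. For a given $\mu$, the first count in $d_t(X)$ contains the term $H_{O_t\setminus S_t(\mu)}(X)$ exactly when $\mu\supseteq\lambda_t(X)$. There are three cases.

- If $\mu\supseteq\lambda_t(A)$, the term is present for all four sets, and it is submodular.
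- If $\mu$ contains $\lambda_t(B)$ but not $\lambda_t(A)$, it is present only for $B$ and $A\cap B$, and it is nondecreasing.
- Otherwise it is absent for all four sets.

Its contribution is nonnegative in each case. The second count contains the term $H_{S_t(\mu)\cap O_t}(V\setminus X)$ exactly when $\mu\subseteq\lambda_t(X)$. This term is submodular and nonincreasing in $X$. It is present for all four sets, for $A$ and $A\cup B$ only, or for none. Its contribution is therefore also nonnegative.

If neither $A$ nor $B$ is a reference set, then $\partial e_t(A,B)\ge\partial\gamma_t(A,B)\ge1$, because $e_t\le\gamma_t$ with equality at $A$ and $B$. Otherwise $\partial c_t(A,B)\ge1$ and $\partial e_t(A,B)\ge-2C$. In both cases $\partial\psi_t(A,B)\ge1$.

*Verification of (S2).* Suppose $A'=\mathrm{Pre}_tA=\mathrm{Pre}'_tA$, and let $\lambda$ be the common label of $A$ and $A'$. Since $\mathrm{Pre}'_t$ preserves inclusion, $c_{t-1}(A')\le c_t(A)$. It remains to prove
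$$C\,d_{t-1}(A')+e_{t-1}(A')\le C\,d_t(A)+e_t(A).\tag{7}$$

We use the following observation.

**(∗)** *If $\lambda_t(X)\subseteq\lambda_t(Y)$, then every $v\in\mathrm{Pre}'_tX\setminus\mathrm{Pre}'_tY$ is free and has a free successor in $X\setminus Y$.*

Indeed, the inclusion of labels prevents $v$ from lying on a lane. So $v$ has a successor in $X$ and none in $Y$. That successor lies in $X\setminus Y$, which contains no lane state.

We apply (∗) to $(X,Y)=(A,S_t(\mu))$ for $\mu\supseteq\lambda$, and to $(X,Y)=(S_t(\mu),A)$ for $\mu\subseteq\lambda$. Among these pairs, $d_t(A)$ counts those for which $X\setminus Y$ meets $O_t$. Likewise, $d_{t-1}(A')$ counts those for which $\mathrm{Pre}'_tX\setminus\mathrm{Pre}'_tY$ meets $O_{t-1}$.

*Case 1: waves $t-1$ and $t$ lie in the same block.* A free successor of an old state is old, so (∗) gives $d_{t-1}(A')\le d_t(A)$. If $A$ is a reference set, then so is $A'$, and $e_{t-1}(A')=0$. Otherwise,
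$$e_{t-1}(A')\le\gamma_{t-1}(\mathrm{Pre}_tA)\le\gamma_t(A)=e_t(A).$$
This proves (7).

*Case 2: wave $t$ starts a new block.* By (6), no state of $O_{t-1}$ has a free successor at wave $t$. So (∗) gives $d_{t-1}(A')=0$. If $A'$ is a reference set, the left side of (7) is zero.

Otherwise $A'\ne S_{t-1}(\lambda)$. Applying (∗) with $\mu=\lambda$ gives a free state at wave $t-1$ with a free successor $w$ in the symmetric difference of $A$ and $S_t(\lambda)$. This free path starts in the previous block, so $w\in O_t$. Hence $d_t(A)\ge1$, and (7) follows from $e_{t-1}(A')\le C$.

*Height and computation.* We have $c_t\le2^h$, $d_t\le2^{h+1}$ and $e_t\le C$. Thus $\psi_t+1\le5\cdot2^h(C+1)$, and Lemma 2 gives a slack schedule of height $\Gamma_h$. This completes the induction.

Each wave lies in one interval at each of the $W+1$ levels of the recursion. Blocks and old states are found by graph search, and each function can be tabulated in time polynomial in $2^W$. $\square$

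### 9.5 Proof of Corollary 1

Run Algorithm 1 on the output of a private estimator. The result is private by post-processing, and Theorem 1 applies whenever the estimator is accurate. This proves the first statement.

Changing one record changes $(z_1,\dots,z_T)$ by at most $\sqrt{2T}$ in Euclidean norm. Add independent $\mathcal N(0,T/\rho)$ noise to every coordinate. This mechanism satisfies $\rho$-zero-concentrated differential privacy, and hence $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy (Bun and Steinke 2016). The choice $\rho=\varepsilon^2/(9\ln(1/\delta))$ makes it $(\varepsilon,\delta)$-private.

Each $y_t(A)-z_t(A)$ is a centered Gaussian with variance at most $WT/\rho$. Take a union bound over the $2^WT$ pairs $(t,A)$. With probability at least $0.9$, the error is at most
$$\sigma=\sqrt{2WT\ln(20\cdot2^WT)/\rho}.$$
Theorem 1 gives the second statement. $\square$

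### 9.6 Proof of Proposition 1

We first record a form of the tree mechanism of Dwork et al. (2010) and Chan et al. (2011).

**Lemma 5.** *Let $\pi$ be a known permutation of $V$. Suppose that, for every record, the sequence $\pi^{-t}(s_t)$ changes value at most $W$ times. Then some $(1,0)$-private estimator has error $O(W^2\log^2T\,\log(WT))$ with probability at least $0.9$.*

*Proof of Lemma 5.* Let $\tilde z_t(v)=z_t(\pi^t(v))$. Replacing one record changes the increments $(\tilde z_t-\tilde z_{t-1})_t$ by at most $4W$ in total $\ell_1$ norm. Each wave lies in at most $J=1+\log_2T$ dyadic subintervals of $\{1,\dots,T\}$.

When a dyadic interval ends, release its sum of increments with independent Laplace noise of scale $4WJ$ in each coordinate. This is $(1,0)$-private. There are at most $2WT$ noise variables. With probability at least $0.9$, all are at most $4WJ\ln(20WT)$ in absolute value. Each $z_t(A)$ is recovered from the public vector $z_0$ and at most $WJ$ released numbers. $\square$

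*Non-branching summaries.* Each strongly connected component is a single cycle or a single state without a loop. Let $\pi$ advance along these cycles and fix all other states. Then $\pi^{-t}(s_t)$ changes only when the record leaves a component, which happens at most $W-1$ times. Lemma 5 and Theorem 1 give error $O(\log^3T)$.

*Branching summaries.* The upper bound is Corollary 1. For the lower bound we use the following result of Bun et al. (2018). *For records of $d$ bits, there is a size $n_0=\tilde\Omega(\sqrt d)$, with $n_0\le\sqrt d$, such that no $(1,o(1/n_0))$-private algorithm estimates all $d$ column sums within $n_0/3$ with probability $2/3$ on every dataset of $n_0$ records.*

Let $v$ have distinct successors $w,w'$ in its component. Choose closed walks $Q,Q'$ from $v$, each of length at most $W$, whose first steps go to $w$ and $w'$ respectively. The concatenations $QQ'$ and $Q'Q$ have the same length $m\le2W$.

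Encode $d=\lfloor(T-W)/m\rfloor$ bits as a longitudinal record. First follow a fixed shortest path to $v$. Then follow $QQ'$ for each bit equal to one and $Q'Q$ for each bit equal to zero. Fill the remaining waves arbitrarily. One step into the $j$th segment, the count at $w$ is the $j$th column sum.

Encode $n_0$ records in this way and add $n-n_0$ encodings of the zero string. Since $\delta\le1/T=o(1/n_0)$, we obtain
$$\mathrm{Err}_{\rm syn}\ge\mathrm{Err}_{\rm est}\ge n_0/3=\tilde\Omega(\sqrt T).\qquad\square$$

### 9.7 Proof of Proposition 2

*Part (a).* Choose $x_t$ to minimize $\|x_t-y_t\|$ among the counts reachable from $x_{t-1}$.

For the analysis, pair synthetic and real individuals who are in the same state at wave $t-1$, forming as many pairs as possible. Exactly $\|x_{t-1}-z_{t-1}\|$ individuals on each side remain unpaired. If the paired synthetic individuals copy their partners' reports, the resulting counts $x'$ satisfy $\|x'-z_t\|\le\|x_{t-1}-z_{t-1}\|$. Therefore
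$$\|x_t-z_t\|\le\|x'-y_t\|+\sigma\le\|x_{t-1}-z_{t-1}\|+2\sigma.$$
Summing over the waves proves the claim.

*Part (b).* Each individual changes state at most twice. The estimator of Lemma 5, with $\pi$ the identity, has the stated error and does not use future rules.

For the lower bound, draw independent uniform bits $b_1,\dots,b_T$ and independent uniform signs $\xi_1,\dots,\xi_{T-1}$. Individual $t$ reports $b_t$ in wave $t$. All other reports are zero. Then $z_t(\mathrm{Transit})=b_t$. Define the integer
$$\Delta_t=x_t(\mathrm{Transit})-b_t.$$

Let $q_b=\mathbb P[\Delta_t=0\mid b_t=b]$. Privacy gives $q_1\le e(1-q_0)+0.1$ and $q_0\le e(1-q_1)+0.1$. Adding these inequalities gives
$$\mathbb P[\Delta_t=0]\le\frac{e+0.1}{e+1}<0.76.$$

Let $G_t$ be the event that the error is at most $\alpha$ in waves $1,\dots,t$. These events decrease with $t$, and each has probability at least $0.9$. The update rules imply
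$$\sum_{s<t}\xi_s\Delta_s=(x_t-z_t)(\mathrm{Left})-(x_t-z_t)(\mathrm{Right}).$$
On $G_t$, this sum is at most $2\alpha$ in absolute value, and $|\Delta_t|\le\alpha$. Applying this at the last $t<T$ for which $G_t$ holds, if there is one, shows that
$$M=\sum_{t=1}^{T-1}\xi_t\,\Delta_t\,\mathbf 1[G_t]$$
always satisfies $|M|\le3\alpha$.

The sign $\xi_t$ is independent of the data, the earlier signs, and the output through wave $t$. The terms of $M$ are therefore orthogonal, and
$$9\alpha^2\ge\mathbb E[M^2]=\sum_{t=1}^{T-1}\mathbb E\big[\Delta_t^2\,\mathbf 1[G_t]\big]\ge(0.24-0.1)(T-1).$$
It follows that $\alpha\ge\sqrt{T-1}/9$. $\square$
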